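# How Powerful is a Trained LightGCN? It Depends on the Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained LightGCN becomes a graph filter as its embedding dimension tends to infinity (Shen et al., 2021). We ask what a *trained* LightGCN becomes. Its scores again have a deterministic limit, and the expressive power of that limit depends on the optimizer. With gradient descent, momentum or row-wise Adam, the limit is bounded by a fragment of the two-dimensional Weisfeiler–Leman test, for every depth and training length. With entrywise Adam and a bounded continuous initialization, it is a complete invariant. After enough steps, and for almost every choice of hyperparameters, two user–item pairs have equal scores only if an isomorphism of interaction graphs maps one to the other. Moreover, every permutation-equivariant recommender on sparse graphs of a given size is a linear combination of Adam-trained models. On an explicit graph with 14 users and 7 items, one Adam step orders unseen items that remain tied under every graph filter and any amount of gradient descent.

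## 1 Introduction

Graph convolution is a standard tool in collaborative filtering (CF). LightGCN [1], its best-known instance, multiplies a table of embeddings by a fixed polynomial in the normalized adjacency matrix and scores by inner products. The table is fitted to the BPR loss [2] with Adam [3].

Shen et al. [4] studied this model with training switched off. They showed that, as the embedding dimension grows, the randomness of the table averages out and leaves a graph filter, which they called LGCN-IDE. They then placed several classic recommenders in the same family. Their study covers untrained models of finite and infinite dimension, and trained models of finite dimension. The remaining case raises two questions. First, *is a trained LightGCN of infinite dimension still a graph filter?* Second, *if it is not, how much of the interaction graph can its scores express?*

Infinite dimension is the natural setting for these questions. In finite dimension, random initialization typically gives different scores even to perfectly symmetric items. The limit retains only the distinctions that are reproducible across random seeds.

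The architecture is linear, so one might expect a limited answer. This expectation is correct for gradient descent and fails for Adam. Adam divides each gradient entry by a running estimate of its own size. On a single column of the table, a training step therefore acts like a layer of a nonlinear graph network with random input features. That network has a fixed activation and only one adjustable number per layer, the learning rate. We show that this is enough to recognize every sparse interaction graph.

The contributions are as follows.

1. We derive the infinite-dimensional limit of a trained LightGCN (Theorem 1).
2. We bound this limit by a colour refinement of user–item pairs for gradient descent, momentum and row-wise Adam (Theorem 2).
3. We prove that the limits produced by Adam span all permutation-equivariant recommenders, and that one generic run separates all non-isomorphic user–item pairs (Theorem 3). This is the main result.
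4. We give explicit graphs separating filters from gradient descent, and gradient descent from Adam.

Section 2 fixes the setting. Sections 3 and 4 treat gradient descent and Adam, and Section 5 works out the examples. Sections 6 and 7 discuss earlier work and conclude. The theorems are proved in Section 8.

## 2 Preliminaries

### 2.1 Notations and Terminology

Fix a user set $\mathcal U$ and an item set $\mathcal I$ with $|\mathcal U|\neq|\mathcal I|$, and put $n=|\mathcal U|+|\mathcal I|$. A feedback matrix $R\in\{0,1\}^{\mathcal U\times\mathcal I}$ defines a bipartite graph, in which node $v$ has neighborhood $\mathcal N_v$ and degree $N_v$. Throughout, no node is isolated, and $N_u<|\mathcal I|/2$ for every user $u$. As in [4], let

$$\tilde R_{ui}=\frac{R_{ui}}{\sqrt{N_uN_i}},\qquad \tilde A=\begin{bmatrix}0&\tilde R\\ \tilde R^T&0\end{bmatrix},\qquad \tilde P=\tilde R^T\tilde R .$$

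By a *graph filter* we mean a score matrix $\tilde R\,h(I-\tilde P)$ for some function $h$. We write $J$ for the all-ones $\mathcal U\times\mathcal I$ matrix and $\sigma$ for the logistic function. Scalar functions and powers act on vectors entrywise.

**Definition 1 (Query and scoring rule).** A *query* is a triple $q=(R,u,i)$. Two queries are *isomorphic* if permutations of $\mathcal U$ and $\mathcal I$ carry one to the other. A *scoring rule* is a real function on queries that is constant on isomorphism classes.

Let $\mathcal Q$ contain one query from each class. Scoring rules form a vector space of dimension $|\mathcal Q|$. They are exactly the deterministic recommenders that use $R$ and ignore the names of users and items.

### 2.2 Colour Refinement

**Definition 2 (Rectangle colours).** Put $c_0(R,u,i)=R_{ui}$. Suppressing $R$ and using double braces for multisets, let

$$c_{k+1}(u,i)=\Big(c_k(u,i),\ \{\!\{\,(c_k(u,j),\,c_k(v,j),\,c_k(v,i)) : v\in\mathcal U,\ j\in\mathcal I\,\}\!\}\Big).$$

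The induced partition of the finite set of queries eventually stabilizes. Its final classes are the *rectangle colours*.

This is the length-three walk refinement of [5], restricted to user–item pairs. It is at most as powerful as the two-dimensional Weisfeiler–Leman (WL) test [6].

### 2.3 LightGCN Training Brief

Fix a depth $K\ge0$ and let $H=\sum_{k=0}^K\alpha_k\tilde A^k$. To keep scores bounded as the dimension $d$ grows, write the trainable table as $E^{(0)}=\sqrt{\tau/d}\,X$ with $X\in\mathbb R^{n\times d}$. The predictions are then $\tau S$, where

$$S=\tfrac1d\,(HXX^TH)_{\mathcal U\mathcal I}.$$

The entries of the initial table $X_0$ are i.i.d. from a law $\mu$ with mean zero and variance one. We assume that $\mu$ is Gaussian, or is bounded with infinite support, as the uniform law is.

The objective is the regularized BPR loss

$$\mathcal L=-\sum_u\sum_{i\in\mathcal N_u}\sum_{j\in\mathcal I\setminus\mathcal N_u}\log\sigma\big(\tau(S_{ui}-S_{uj})\big)+\frac\lambda2\|E^{(0)}\|_F^2 .$$

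Differentiation gives $-\frac d\tau\nabla_X\mathcal L=Z(S)X$, where

$$Z(S)=HM(S)H-\lambda I,\qquad M(S)=\begin{bmatrix}0&B(S)\\B(S)^T&0\end{bmatrix},$$

$$B(S)_{ui}=\begin{cases}\ \ \sum_{j\in\mathcal I\setminus\mathcal N_u}\sigma\big(\tau(S_{uj}-S_{ui})\big),&R_{ui}=1,\\[2pt] -\sum_{j\in\mathcal N_u}\sigma\big(\tau(S_{ui}-S_{uj})\big),&R_{ui}=0.\end{cases}\tag{1}$$

Training uses the full-batch directions $g_t=Z(S_{t-1})X_{t-1}$. Fix $\beta_1,\beta_2\in[0,1)$ and form, entrywise,

$$m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{s=1}^t\beta_1^{t-s}g_s,\qquad v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{s=1}^t\beta_2^{t-s}g_s^2 .$$

We compare three optimizers.

- **Gradient descent**, with momentum if $\beta_1>0$: $X_t=X_{t-1}+\eta_tm_t$.
- **Adam**, in the smooth form used in [7]: $X_t=X_{t-1}+\eta_t\,m_t/\sqrt{v_t+\epsilon^2}$, entrywise.
- **Row-wise Adam**: the Adam update with each entry of $v_t$ replaced by the mean of its row.

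A run of $T$ steps has hyperparameters

$$\theta=(\alpha_0,\dots,\alpha_K;\ \tau,\lambda,\epsilon,\eta_1,\dots,\eta_T)\in\Theta_T:=\mathbb R^{K+1}\times(0,\infty)^{T+3}.$$

## 3 On the Limits of Gradient Descent

The columns of $X$ interact only through their Gram matrix. In the limit, a single random column therefore describes the whole table.

**Theorem 1.** *For each of the three optimizers, the score matrix after $t$ steps converges almost surely, as $d\to\infty$, to the deterministic matrix $S_t$ defined by*

$$x_0\sim\mu^{\otimes n},\qquad S_t=\big(H\,\mathbb E[x_tx_t^T]\,H\big)_{\mathcal U\mathcal I},\qquad g_t=Z(S_{t-1})\,x_{t-1}.\tag{2}$$

*Here $x_t\in\mathbb R^n$ follows the optimizer's update, with row means replaced by expectations. The limit is continuous in $\theta$, including at $\tau=0$ and $\eta_t=0$. If $\mu$ is bounded, it is real-analytic on $\Theta_T$.*

Write $S_\theta(R,u,i)=(S_T)_{ui}$. This is a scoring rule, because the entries of $x_0$ are i.i.d.

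**Remark (The untrained case).** At $T=0$ we recover LGCN-IDE, namely $S_0=(H^2)_{\mathcal U\mathcal I}$. The choice $H=I+\tilde A^{2k+1}$ gives $2\tilde R\tilde P^k$. By polynomial interpolation, untrained limits of all depths thus span exactly the graph filters. The linear span of the trained limits is the corresponding measure of what training can express.

**Theorem 2.** *Under gradient descent or row-wise Adam, queries with the same rectangle colour have the same limit score, for all $K$, $T$ and $\theta$.*

*In particular, suppose that $R$ is a block design, meaning that all users have equal degree and $R^TR\in\operatorname{span}\{I,\mathbf 1\mathbf 1^T\}$. Then all unobserved pairs of $R$ have the same limit score.*

**Remark (Interpretation of Theorem 2).** With these optimizers, $x_t$ remains a linear function of $x_0$. Training is nonlinear in the graph, but it only combines matrix products with entrywise operations. Row-wise Adam shows that adaptive step sizes alone do not change this.

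## 4 On the Power of Adam

With Adam, $x_t$ is a nonlinear function of $x_0$, and the bound of Theorem 2 fails as strongly as possible.

**Theorem 3.** *Fix $\mathcal U$, $\mathcal I$, $\mu$, $K\ge0$ and $\beta_1,\beta_2\in[0,1)$, and train with Adam. There is a $T_0$ such that the following hold for every $T\ge T_0$.*

1. *The limits $\{S_\theta:\theta\in\Theta_T\}$ span the space of all scoring rules.*
2. *If $\mu$ is bounded, then for Lebesgue-almost every $\theta\in\Theta_T$ and all queries $q,q'$,*
$$S_\theta(q)=S_\theta(q')\iff q\text{ and }q'\text{ are isomorphic}.$$
3. *If $\mu$ is bounded, then almost every choice of $|\mathcal Q|$ points of $\Theta_T$ gives a basis of the space of scoring rules.*

**Table 1.** Infinite-dimensional LightGCN under different kinds of training.

| Training | Linear span of the limits | Unseen items in a block design without symmetries |
|---|---|---|
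| None | Exactly the graph filters | All tied |
| Gradient descent, row-wise Adam | Contained in the functions of the rectangle colour | All tied |
| Adam | All scoring rules | All distinct, in the setting of part 2 |

**Remark (Interpretation of Theorem 3).** Isomorphic queries must tie, so parts 1 and 2 are the strongest statements of their kind. The hyperparameters are not fitted to the graph. An arbitrarily small continuous random perturbation of any setting works for all graphs of the given size at once.

Part 2 also applies to the edge–vertex incidence matrices of the Cai–Fürer–Immerman graphs [8]. Hence no fixed level of the WL hierarchy bounds Adam. Finally, $K=0$ is allowed, so plain matrix factorization trained with Adam already has this power.

**Remark (Idea of the proof).** In a limiting regime, an Adam step is the map $x\mapsto x+h\,\psi(Zx)$, where $\psi$ is fixed and $Z$ encodes the graph. Suppose that the scores satisfy a linear relation for every schedule. We conjugate an infinitesimal step by a very long one, and deduce that the relation persists when $\psi$ is replaced by arbitrary odd test functions. Test functions with disjoint supports then use the random initial values as node labels. Commutators read the entries of $Z$ in that labeling. The result is an operator that annihilates every query except one, so the relation must be trivial.

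## 5 Examples

### 5.1 Gradient Descent versus Graph Filters

Take two copies of the complete bipartite graph with three users and two items. Add the incidence graph of $K_4$, with edges as users and vertices as items. All users have degree 2 and all items have degree 3. Every graph filter assigns score zero to a pair in different components.

Let $H=(I+\tilde A+\tilde A^2)/3$, so that $S_0=\frac29(\tilde R+\tilde R\tilde P)$. Let $s(v)$ be the common value of $S_0$ on the edges in the component of $v$. Adjacent nodes are joined by six walks of length three in the first two components, and by four in the third. Thus $s$ takes two different values.

At the eigenvalue 1, the even and odd parts of the polynomial defining $H^2$ equal $5/9$ and $4/9$. For $u$ and $i$ in different components, (1) therefore gives

$$\frac{\partial (S_1)_{ui}}{\partial\eta_1}\Big|_{\eta_1=0}=2\big(H^2M(S_0)H^2\big)_{ui}=-\frac4{81}\Big(25\,\sigma(-\tau s(u))+16\,\sigma(-\tau s(i))\Big).$$

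For a user in the first component, one small gradient step separates the items of the other two components. So the answer to our first question is no, even for gradient descent.

### 5.2 One Adam Step versus Any Number of Gradient Steps

Let $\mathcal I=\mathbb Z_7$, and let the 14 users be the translates of $\{0,1,3\}$ and $\{0,2,3\}$. Then $R^TR=4I+2\cdot\mathbf 1\mathbf 1^T$. By Theorem 2, gradient descent ties all unseen items.

Now take Gaussian $\mu$, the standard one-layer weights $H=(I+\tilde A)/2$, and one Adam step. As $\lambda,\epsilon\to0$, the update becomes

$$x_1=x_0+\eta_1\operatorname{sign}(Zx_0),\qquad Z=HM(S_0)H.$$

Put $R_0=R-\frac37J$. This matrix has zero row and column sums, and $R_0R_0^TR_0=4R_0$. By (1), $B(S_0)$ is a positive multiple of $R_0$. Hence the four blocks of both $Z$ and $Z^2$ are positive multiples of $R_0R_0^T$, $R_0$, $R_0^T$ and $R_0^TR_0$.

Let $\Sigma=\mathbb E[x_1x_1^T]$, and let $D$ be the diagonal part of $Z^2$. The Gaussian arcsine identity gives, with $\arcsin$ taken entrywise,

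$$\Sigma=I+\eta_1\sqrt{\tfrac2\pi}\big(D^{-1/2}Z+ZD^{-1/2}\big)+\tfrac{2\eta_1^2}\pi\arcsin\big(D^{-1/2}Z^2D^{-1/2}\big).$$

Thus $\Sigma_{\mathcal{UI}}\in\operatorname{span}\{R,J\}$ and $\Sigma_{\mathcal{II}}\in\operatorname{span}\{I,\mathbf 1\mathbf 1^T\}$. It follows that $S_1=\frac14\Sigma_{\mathcal{UU}}\tilde R$ modulo $\operatorname{span}\{R,J\}$.

If distinct users $u,v$ share $k$ items, then $(R_0R_0^T)_{uv}=k-\frac97$. So $\Sigma_{uv}$ is an affine function of $k$ plus $\frac{2\eta_1^2}{\pi}\arcsin\frac{7k-9}{12}$.

Consider $u=\{0,1,3\}$. The six users of item 6 each share one item with $u$. Those of item 2 share $1,1,1,1,0,2$ items with $u$. The affine terms cancel, leaving

$$(S_1)_{u6}-(S_1)_{u2}=\frac{\eta_1^2}{6\sqrt2\,\pi}\Big(\arcsin\tfrac34-\arcsin\tfrac5{12}-2\arcsin\tfrac16\Big)>0 .$$

The inequality holds because $\frac34=\frac5{12}+\frac16+\frac16$ and $\arcsin$ is strictly superadditive on positive arguments. By dominated convergence, the gap stays positive for small $\lambda,\epsilon>0$.

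### 5.3 From All Ties to No Ties

For every $m\ge15$ with $m\equiv1,3\pmod 6$, there is a Steiner triple system on $m$ points with no nontrivial automorphism [9]. Regard the points as items and the triples as users. This is a block design, so filters and gradient descent tie all $m-3$ unseen items of each user. No two of its queries are isomorphic. In the setting of Theorem 3(2), Adam therefore ranks all these items strictly.

## 6 Related Works

### 6.1 Expressiveness in Collaborative Filtering

The infinite-dimensional limit of LightGCN was introduced in [4] for the untrained model. Later work examined the limitations of graph filters and enlarged the family [10, 11]. Cai et al. [12] analyzed graph recommenders through isomorphism tests, automorphic nodes and walk counts. Their analysis of inner-product scores explicitly leaves out the learning process. Theorems 2 and 3 show that this process changes the answer.

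### 6.2 Graph Networks with Random Features

Message passing with constant inputs is bounded by the one-dimensional WL test [13]. Random node features make suitably designed nonlinear networks universal [14]. Averaging over random embeddings to obtain structural representations is due to [15].

The closest architecture to (2) is PEARL [16], which pools the outputs of a nonlinear network over i.i.d. inputs. It has a universality theorem when the network and the pooling function can be chosen freely. With mean pooling, it is shown to count cycles of length up to seven. In Theorem 3 the model is linear, the pooling is an inner product, and the nonlinearity is dictated by the optimizer.

Two ideas in our proof are borrowed. The analytic passage from one separating parameter to almost all parameters follows [17]. The use of Lie brackets to obtain universality from a few scalar controls appears in [18].

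### 6.3 Adam and Symmetry

Yang and Littwin [7] derive infinite-width limits for entrywise optimizers, and Theorem 1 is an elementary result of that type. Adam is known not to be rotation-equivariant [19], in particular in factored models [20]. Its implicit bias can also depend on the learning-rate schedule [21]. To our knowledge, no earlier work shows that the optimizer moves a model from a WL bound to a complete isomorphism invariant.

## 7 Conclusions

An infinite-dimensional LightGCN is a graph filter before training. Gradient descent takes it beyond filters but keeps it within a colour refinement. Adam lets it distinguish all non-isomorphic queries.

These results concern expressiveness under full-batch training and do not imply better test accuracy. Theorem 3 gives no bound on $T_0$ or on the score gaps, and it is proved for the smooth form of Adam. Its exceptional null set could contain constant learning rates or exactly uniform layer weights. We also leave open whether gradient descent attains the bound of Theorem 2.

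## 8 Proofs

### 8.1 Proof of Theorem 1

Take the columns of $X_0$ from one infinite i.i.d. sequence, and put $\Sigma_t^d=X_tX_t^T/d$. The score matrix at time $t$ is a linear function of $\Sigma^d_t$. The row means of $g_{t+1}^2$ form the diagonal of $Z\Sigma_t^dZ$, with $Z$ evaluated at that score matrix.

Hence the column that starts at $x$ equals $F_t(x;\Sigma_0^d,\dots,\Sigma^d_{t-1})$ at time $t$, for a continuous map $F_t$ independent of $d$. All denominators are at least $\epsilon$. Therefore $|F_t(x;\cdot)|\le C|x|$, locally uniformly in $\theta$ and in the positive semidefinite arguments.

By the uniform law of large numbers, the column average of $F_tF_t^T$ converges almost surely to its expectation, uniformly on compact sets of these arguments. Induction on $t$ gives $\Sigma_t^d\to\mathbb E[x_tx_t^T]$. Continuity in $\theta$ follows from the same bound and dominated convergence.

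Suppose that $\mu$ is bounded. If the expectations used up to step $t$ are analytic in $\theta$, then $x_t$ is jointly analytic in $(x_0,\theta)$. Integration against a compactly supported measure preserves real analyticity. This closes a second induction. ∎

### 8.2 Proof of Theorem 2

Let $\mathcal C$ be the space of functions of the rectangle colour. We view them as $\mathcal U\times\mathcal I$ matrices depending on $R$. The space contains $R$ and $J$ and is closed under entrywise operations. Since the colouring is stable, it is also closed under $(Y_1,Y_2,Y_3)\mapsto Y_1Y_2^TY_3$.

The colour of $(u,i)$ determines the multisets of colours in row $u$ and in column $i$. Thus $\tilde R\in\mathcal C$. By (1), $S\in\mathcal C$ also implies $B(S)\in\mathcal C$.

Call a diagonal matrix $D$ on users *admissible* if $DJ\in\mathcal C$, and one on items admissible if $JD\in\mathcal C$. Multiplication by admissible matrices preserves $\mathcal C$. Let $\mathcal W$ be the span of all matrices

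$$\begin{bmatrix}D+Y_1Y_2^T&Y_3\\Y_4^T&D'+Y_5^TY_6\end{bmatrix},\qquad Y_1,\dots,Y_6\in\mathcal C,\quad D,D'\text{ admissible}.$$

By the closure properties above, $\mathcal W$ is closed under products and transposition. It contains $I$ and $H$, and it contains $Z(S)$ whenever $S\in\mathcal C$.

The entry $(Y_1Y_2^T)_{uu}$ depends only on the multiset of colours in row $u$, and likewise for items. So the diagonal part of a member of $\mathcal W$ is admissible on both sides, as is any function of that diagonal part.

We show by induction that $x_t=W_tx_0$ with $W_t\in\mathcal W$, starting from $W_0=I$. Suppose that this holds up to time $t$. Then

$$S_t=(HW_tW_t^TH)_{\mathcal{UI}}\in\mathcal C,\qquad g_{t+1}=Z(S_t)W_tx_0.$$

Moreover, $\mathbb E[g_{t+1}^2]$ is the diagonal of $Z(S_t)W_tW_t^TZ(S_t)\in\mathcal W$. Both updates therefore give $W_{t+1}\in\mathcal W$. In particular, $S_T\in\mathcal C$.

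For a block design, $\operatorname{span}\{R,J\}$ is closed under $Y_1Y_2^TY_3$. The multiplicities in the first round of Definition 2 are entries of such products with factors in $\{R,J-R\}$. They depend only on $R_{ui}$, so the initial partition of the pairs of $R$ is already stable. ∎

### 8.3 Proof of Theorem 3

For $q=(R,u,i)\in\mathcal Q$, let $M_q$ be the matrix $M(S)$ at $\tau=0$. It does not depend on $S$. Its entry at a user $v$ and an item $j$ is

$$(M_q)_{vj}=\begin{cases}(|\mathcal I|-N_v)/2,&R_{vj}=1,\\-N_v/2,&R_{vj}=0.\end{cases}\tag{3}$$

Put $Z_q=M_q-n^2I$, which is invertible because $\|M_q\|<n^2$. Put $f_q(x)=x_ux_i$ and $f=(f_q)_{q\in\mathcal Q}$.

For an odd smooth function $\phi$, define an operator on tuples $F=(F_q)$ of smooth functions on $\mathbb R^n$ by

$$(V_\phi F)_q(x)=\phi(Z_qx)\cdot\nabla F_q(x).$$

Let $\mathcal V$ be the span of all products $V_{\phi_1}\cdots V_{\phi_k}$ in which the $\phi_l$ are odd, smooth and compactly supported.

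Let $\mathcal K_T$ be the space of vectors $c\in\mathbb R^{\mathcal Q}$ such that $\sum_qc_qS_\theta(q)=0$ for all $\theta\in\Theta_T$. Letting $\eta_{T+1}\to0$ shows that $\mathcal K_{T+1}\subseteq\mathcal K_T$. So these spaces are constant from some $T_0$ onward.

Take $c\in\mathcal K_{T_0}$, which then lies in every $\mathcal K_T$. Lemmas 1 and 2 below give

$$\sum_qc_q\,\mathbb E(\mathcal Df)_q(x_0)=0\qquad\text{for all }\mathcal D\in\mathcal V.\tag{4}$$

Lemma 3 then forces $c=0$. This proves part 1.

Now let $\mu$ be bounded. By part 1, the functions $S_\theta(q)-S_\theta(q')$, for distinct $q,q'\in\mathcal Q$, are not identically zero. Neither is $\det\big(S_{\theta_l}(q)\big)_{l,q}$ on $\Theta_T^{|\mathcal Q|}$. These finitely many functions are analytic on connected open sets by Theorem 1, so their zero sets are null. Parts 2 and 3 follow. ∎

**Lemma 1.** *Let $\psi(y)=y/\sqrt{1+y^2}$ and $\Phi_{h,q}(x)=x+h\,\psi(Z_qx)$. If $c$ lies in every $\mathcal K_T$, then for all $k\ge0$, $h_1,\dots,h_k\ge0$ and $s>0$,*

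$$\sum_qc_q\,\mathbb E\,f_q\big(\Phi_{h_k,q}\circ\dots\circ\Phi_{h_1,q}(sx_0)\big)=0.\tag{5}$$

*Proof.* By continuity, the relation also holds when $\tau=0$ and some learning rates vanish. Choose $H=I$, $\tau=0$, $\lambda=n^2$ and $\epsilon=1/s$. Then $g_t=Z_qx_{t-1}$.

For an integer $L$, put $\eta_{lL}=\epsilon h_l$ for $1\le l\le k$, and set all other learning rates to zero. At step $lL$, the latest $L$ gradients coincide. The older ones have total weight at most $\beta_1^L$ in $m_t$, and at most $\beta_2^L$ in $v_t$. As $L\to\infty$, the $l$-th active step therefore tends to

$$x\mapsto x+\epsilon h_l\,\psi(Z_qx/\epsilon),$$

which is $\Phi_{h_l,q}$ in the variable $sx$. There are only $k$ active steps, so $|x_t|\le C|x_0|$ with $C$ independent of $L$. Dominated convergence and the homogeneity of $f_q$ give (5). ∎

**Lemma 2.** *The identities (5) imply (4).*

*Proof.* We first treat the monomials $\phi_l(y)=y^{p_l}$ with $p_1,\dots,p_k$ odd. Put $r=2+\sum_l(p_l-1)$. All objects below are tuples indexed by $q$, and we suppress this index.

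*Step 1: a finite-dimensional algebra.* Work with power series in $x$ modulo terms of degree greater than $r$. On this finite-dimensional space, define $\mathsf C_hF=F\circ\Phi_h$. Let $\mathfrak A$ be the span of all products of the $\mathsf C_h$ with $h\ge0$, including the identity. It is a finite-dimensional algebra, so it is closed under limits. By the Cayley–Hamilton theorem, it contains the inverse of each of its invertible elements.

The functions in (5) have derivatives of polynomial growth. We may therefore take the coefficient of $s^r$ under the expectation. Writing $[\,\cdot\,]_r$ for the homogeneous part of degree $r$, we obtain

$$\sum_qc_q\,\mathbb E\,[(\mathsf Af)_q]_r(x_0)=0\qquad\text{for all }\mathsf A\in\mathfrak A.\tag{6}$$

Let $\mathfrak g$ be the space of formal vector fields $Y$ with $Y(0)=0$ for which $Y\cdot\nabla$ lies in $\mathfrak A$. Differentiating $\mathsf C_h$ at $h=0$ shows that $\psi(Zx)\in\mathfrak g$.

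For large $h$, the linear part $I+hZ$ of $\Phi_h$ is invertible, and hence so is $\mathsf C_h$. The chain rule gives

$$\mathsf C_h\,(Y\cdot\nabla)\,\mathsf C_h^{-1}=(\Phi_h^*Y)\cdot\nabla,\qquad \Phi^*Y:=(D\Phi)^{-1}\,(Y\circ\Phi).$$

Thus, for large $h$, the space $\mathfrak g$ is invariant under pullback by $\Phi_h$ and by its formal inverse.

*Step 2: a long step isolates one degree.* Write $\psi(y)=\sum_{j\text{ odd}}\psi_jy^j$. By the binomial series, $\psi_1=1$ and $\psi_j\ne0$ for every odd $j$. The pullback of $\psi(Zx)$ by $\Phi_h$ is

$$Y_h=h^{-1}\Big(h^{-1}I+\operatorname{Diag}\big(\psi'(Zx)\big)Z\Big)^{-1}\sum_{j\text{ odd}}\psi_jh^j\big(Z\psi(Zx)+h^{-1}Zx\big)^j\ \in\mathfrak g .$$

As $h\to\infty$, the inverse matrix converges coefficientwise to a power series with constant term $Z^{-1}$. The summand with index $j$ has no terms of degree below $j$. For odd $p$, it follows that

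$$h^{1-p}\,Y_h\longrightarrow\psi_p\,Z^{-1}(Z^2x)^p\qquad\text{modulo terms of degree greater than }p.$$

Let $\mathfrak g_p$ be the space of homogeneous fields of degree $p$ that agree with a member of $\mathfrak g$ up to higher-order terms. The truncations of members of $\mathfrak g$ at degree $p$ form a finite-dimensional space, which is closed. Therefore $Z^{-1}(Z^2x)^p\in\mathfrak g_p$.

Pullback by $\Phi_h^{-1}$ sends $Y\in\mathfrak g_p$ to $(I+hZ)\,Y\big((I+hZ)^{-1}x\big)\in\mathfrak g_p$. Multiplying by $h^{p-1}$ and letting $h\to\infty$ gives $Z\,Y(Z^{-1}x)\in\mathfrak g_p$. Applied to the field just found, this yields

$$(Zx)^p\in\mathfrak g_p\qquad\text{for every odd }p.$$

For each $l$, choose a member of $\mathfrak g$ with leading term $(Zx)^{p_l}$. Let $\mathsf A$ be the product of the corresponding $k$ derivations. Every higher-order term contributes only above degree $r$, so

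$$[\mathsf Af]_r=V_{y^{p_1}}\cdots V_{y^{p_k}}f.$$

By (6) and multilinearity, the identity in (4) holds for $V_{\phi_1}\cdots V_{\phi_k}$ whenever the $\phi_l$ are odd polynomials.

*Step 3: approximation.* Each $\mathbb E(V_{\phi_1}\cdots V_{\phi_k}f)_q(x_0)$ is a finite sum of terms

$$\mathbb E\Big[b(x_0)\prod_{l=1}^k\phi_l^{(j_l)}\big((Z_qx_0)_{v_l}\big)\Big],$$

where $b$ is a polynomial and $j_l<k$.

If $\mu$ is bounded, approximate each $\phi_l$ by polynomials in the $C^k$ norm on a large symmetric interval.

If $\mu$ is Gaussian, let $\gamma$ be the law of a variable $(Z_qx_0)_v$ of largest variance. The other such variables have bounded densities with respect to $\gamma$. Polynomials are dense in the Gaussian Sobolev space $W^{k,2k}(\gamma)$ [22, Chapter 5], and Hölder's inequality lets us pass to the limit.

In both cases, taking odd parts keeps the approximants odd. ∎

**Lemma 3.** *For each $q_0\in\mathcal Q$ there is a $\mathcal D\in\mathcal V$ such that $(\mathcal Df)_q\equiv0$ for all $q\ne q_0$, while $\mathbb E(\mathcal Df)_{q_0}(x_0)\ne0$.*

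*Proof.* Write $q_0=(R,u,i)$ and $Z=Z_{q_0}$. Number the nodes $1,\dots,n$ so that $u=1$ and $i=2$.

*Step 1: labeling the nodes.* Since $Z$ is invertible, the linear forms $(Zx)_t$ and $(Zx)_t\pm(Zx)_m$, for $m\neq t$, are nonzero. Since $\operatorname{supp}\mu$ is infinite, their product is nonzero at some $x^*\in(\operatorname{supp}\mu)^n$.

Choose bounded open intervals $\Delta_t\ni(Zx^*)_t$ such that the $2n$ intervals $\pm\Delta_t$ have disjoint closures. Choose smooth functions $\chi_t\ge0$, compactly supported in $\Delta_t$ and positive at $(Zx^*)_t$.

For a smooth function $w$ on $\mathbb R$, let $V[t,w]=V_\phi$, where $\phi$ is odd, smooth, compactly supported, equal to $w$ on $\Delta_t$, and zero on $\Delta_m$ for $m\ne t$. If $w$ is supported in $\Delta_t$, we take $\phi(y)=w(y)-w(-y)$.

For $q\in\mathcal Q$ and a signed permutation matrix $P$, define the *cell*

$$\Omega_{q,P}=\{x:\ P^TZ_qx\in\Delta_1\times\dots\times\Delta_n\}.$$

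For fixed $q$, the cells are open and disjoint. On a cell, put

$$\hat Z=P^TZ_qP,\qquad \xi=P^Tx,\qquad y=\hat Z\xi,\qquad \partial_t=\partial/\partial\xi_t .$$

Because $\phi$ is odd, $P^T\phi(Z_qx)=\phi(y)$. Hence, on the cell,

$$V[t,w]=w(y_t)\,\partial_t,\qquad \partial_my_t=\hat Z_{tm}.\tag{7}$$

*Step 2: reading the matrix.* By (7), on every cell,

$$\big[V[m,1],V[t,w]\big]=\hat Z_{tm}\,w'(y_t)\,\partial_t .$$

Starting from $w(y)=y^j/j!$ and taking $j$ such commutators gives $\hat Z_{tm_1}\cdots\hat Z_{tm_j}\partial_t$. So for any polynomial in row $t$ of $\hat Z$, some member of $\mathcal V$ acts on every cell as that polynomial times $\partial_t$.

There are finitely many pairs $(q,P)$. By interpolation, there is a $\Lambda_t\in\mathcal V$ that acts as $\partial_t$ on cells where row $t$ of $\hat Z$ equals row $t$ of $Z$, and as zero on all other cells.

*Step 3: the operator.* For a real parameter $a$, let

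$$\begin{aligned}\mathcal D_a={}&V[1,e^{-ay}]\;V[2,e^{-ay}]\;\Lambda_n\cdots\Lambda_1\\ &\cdot V[n,\chi_n]\cdots V[3,\chi_3]\;V[2,e^{ay}\chi_2]\;V[1,e^{ay}\chi_1]\;V[2,1].\end{aligned}$$

The factor containing $\chi_t$ has coefficients supported in the closed set where some coordinate of $Z_qx$ lies in $\pm\operatorname{supp}\chi_t$. Differential operators do not enlarge supports. So on the support of $(\mathcal D_af)_q$, each of the $n$ disjoint sets $\Delta_t\cup-\Delta_t$ contains a coordinate of $Z_qx$. There are only $n$ coordinates, so the support lies in the union of the cells.

The factors $\Lambda_t$ make $(\mathcal D_af)_q$ vanish on every cell with $\hat Z\ne Z$.

*Step 4: the surviving cells are isomorphisms.* Suppose that $\hat Z=Z$, where $q=(R',u',i')$ and $Pe_v=s_ve_{\pi(v)}$ with $s_v=\pm1$. Then

$$s_vs_w\,(M_q)_{\pi(v)\pi(w)}=(M_{q_0})_{vw}\qquad\text{for all }v,w.$$

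By (3), the nonzero entries of both matrices are exactly those joining a user to an item. Since $|\mathcal U|\ne|\mathcal I|$, the permutation $\pi$ preserves the two sides.

Since user degrees are below $|\mathcal I|/2$, an entry has modulus greater than $|\mathcal I|/4$ exactly when it is an edge. So $\pi$ is an isomorphism from $R$ to $R'$. By (3) again, $s_vs_w=1$ for every user $v$ and item $w$. Hence all the signs are equal.

On this cell, therefore, $f_q=\xi_{\pi^{-1}(u')}\,\xi_{\pi^{-1}(i')}$. The two rightmost factors of $\mathcal D_a$ produce

$$e^{ay_1}\chi_1(y_1)\,\partial_1\partial_2f_q.$$

Here $\partial_1\partial_2f_q$ equals 1 if $\pi(u)=u'$ and $\pi(i)=i'$, and equals 0 otherwise. The first case makes $q$ isomorphic to $q_0$. Thus $(\mathcal D_af)_q\equiv0$ for $q\ne q_0$.

*Step 5: the remaining expectation is nonzero.* Let $q=q_0$, and consider a cell with $\hat Z=Z$ and $\partial_1\partial_2f_q=1$. The cell with $P=I$ is of this kind, and it contains $x^*$.

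Put $b_t=Z_{1t}+Z_{2t}$. For $t\ge3$, exactly one summand is nonzero. For $t\le2$, we have $b_t=Z_{12}-n^2$. So every $b_t$ is nonzero.

The exponentials in $\mathcal D_a$ cancel, leaving a polynomial in $a$. Its top-degree term arises when each of the remaining $2n+1$ derivatives falls on an exponential. By (7), that term is

$$\kappa\,a^{2n+1}\prod_{t=1}^n\chi_t(y_t),\qquad \kappa=Z_{12}\cdot\prod_{t=3}^nb_t\cdot\prod_{t=1}^nb_t\cdot b_2\cdot Z_{11}\ne0 .$$

The constant $\kappa$ is the same on all such cells, and $(\mathcal D_af)_{q_0}$ vanishes elsewhere. So the coefficient of $a^{2n+1}$ is $\kappa$ times a continuous nonnegative function that is positive at $x^*$.

Since $x^*$ lies in the support of the law of $x_0$, the expectation $\mathbb E(\mathcal D_af)_{q_0}(x_0)$ is a nonzero polynomial in $a$. Take $\mathcal D=\mathcal D_a$ for any $a$ that is not a root. ∎

## References

[1] X. He, K. Deng, X. Wang, Y. Li, Y. Zhang, M. Wang. LightGCN: Simplifying and powering graph convolution network for recommendation. SIGIR, 2020.

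[2] S. Rendle, C. Freudenthaler, Z. Gantner, L. Schmidt-Thieme. BPR: Bayesian personalized ranking from implicit feedback. UAI, 2009.

[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[4] Y. Shen, Y. Wu, Y. Zhang, C. Shan, J. Zhang, K. B. Letaief, D. Li. How powerful is graph convolution for recommendation? CIKM, 2021.

[5] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. LICS, 2019.

[6] B. Weisfeiler, A. Leman. The reduction of a graph to canonical form and the algebra which appears therein. Nauchno-Technicheskaya Informatsia 2(9), 1968.

[7] G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

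[9] C. C. Lindner, A. Rosa. On the existence of automorphism free Steiner triple systems. Journal of Algebra 34, 1975.

[10] S. Peng et al. How powerful is graph filtering for recommendation. arXiv:2406.08827.

[11] Y. Qin et al. PolyCF: Towards the optimal spectral graph filters for collaborative filtering. arXiv:2401.12590.

[12] X. Cai, L. Xia, X. Ren, C. Huang. How expressive are graph neural networks in recommendation? CIKM, 2023.

[13] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[14] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[15] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. ICLR, 2020.

[16] C. Kanatsoulis, E. Choi, S. Jegelka, J. Leskovec, A. Ribeiro. Learning efficient positional encodings with graph neural networks. ICLR, 2025.

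[17] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[18] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. SIAM Journal on Mathematics of Data Science 2, 2020.

[19] S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198.

[20] D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136.

[21] E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929.

[22] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
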